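# Robust Matchings and Intersections of Many Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

A common independent set of $k$ matroids on a weighted ground set is called $\alpha$-robust if, for every $p$, its $p$ heaviest elements weigh at least $\alpha$ times as much as any common independent set of size at most $p$. A $\frac1{\sqrt k}$-robust set always exists. For $k=2$, Fujita, Kobayashi and Makino found one in polynomial time. For $k\ge3$, the best earlier polynomial-time guarantee that we know of is the $\frac1k$ of the greedy algorithm.

In this paper, we turn approximation algorithms into robust ones. For $k$-extendible systems, a $\gamma$-approximation algorithm that also works after contraction and deletion yields a $\frac{1-o(1)}{\gamma}$-robust solution whenever $\gamma=k^{1-o(1)}$. Combined with recent results of Hajiaghayi and Mittal, this shows that the best robustness attainable for $k$ matroids in randomized polynomial time is $\frac{4+o(1)}k$. We then settle an open problem of Fujita, Kobayashi and Makino. For every fixed rational $\alpha$ with $\frac1{\sqrt2}<\alpha<1$, deciding whether an $\alpha$-robust matching exists is *strongly* NP-complete, even in bipartite graphs of maximum degree two. For $k$-dimensional matchings, strong NP-hardness holds for every rational $\alpha$ between $\frac1{\sqrt k}$ and $1$. Finally, we compute $\frac{1-\epsilon}{\sqrt k}$-robust $k$-dimensional matchings in polynomial time for $k=3,4$ and fixed $\epsilon>0$. Thus the border $\frac1{\sqrt k}$ is sharp in these dimensions.

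## 1 Introduction

Suppose that we must choose a matching before learning the number $p$ of edges we may keep. The matching is *$\alpha$-robust* if, whatever $p$ turns out to be, its $p$ heaviest edges achieve an $\alpha$ fraction of the optimum for that $p$. Hassin and Rubinstein [6] introduced this notion. They proved that a maximum matching for the squared weights is $\frac1{\sqrt2}$-robust, and that no larger constant can be guaranteed.

Fujita, Kobayashi and Makino [4] carried this theorem over to the intersection of two matroids. They also identified $\frac1{\sqrt2}$ as a computational border, stating that the existence of an $\alpha$-robust matching is NP-complete for each fixed $\alpha\in(\frac1{\sqrt2},1)$. Their reductions for fixed $\alpha$ use exponentially large weights, and they asked whether the problem remains hard for small weights.

Kakimura and Makino [8] showed that a maximum independent set for the squared weights is $\frac1{\sqrt k}$-robust in every $k$-extendible system, and hence in every intersection of $k$ matroids. Matuschke, Skutella and Soto [9] studied randomized solutions for matchings and for two matroids. For $k\ge3$, however, maximizing the squared weights is NP-hard, so the theorem of [8] gives no efficient algorithm. An approximate maximizer does not suffice, since it may ignore every element that matters for some particular $p$. To our knowledge, the best robustness known to be attainable in polynomial time was $\frac1k$, by the greedy algorithm [6].

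In this paper, we first determine this robustness asymptotically. We give a reduction that builds one solution, good for all $p$, from the answers of an ordinary approximation algorithm. If that algorithm has ratio $\gamma=k^{1-o(1)}$ on all contractions and restrictions of a $k$-extendible system, the reduction loses only a factor $1+o(1)$ (Theorem 3.1). Hajiaghayi and Mittal [5] recently proved that the approximability threshold of $k$-matroid intersection is $(\frac14+o(1))k$. It follows that robustness $\frac{4-\epsilon}k$ is attainable in randomized polynomial time for large fixed $k$, while $\frac{4+\epsilon}k$ is not (Corollary 3.2).

We next answer the question of [4]. For every fixed rational $\alpha\in(\frac1{\sqrt2},1)$, the $\alpha$-robust matching problem is strongly NP-complete, even on disjoint unions of paths and even cycles. The same construction gives strong NP-hardness for $k$-dimensional matchings and every rational $\alpha\in(\frac1{\sqrt k},1)$ (Theorem 4.1). The main step is an amplification in which one forced edge forces polynomially many others, while the weights decrease only polynomially.

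We finally study a local version of the squared weight algorithm. For matchings in hypergraphs with edges of size at most $k$, and for intersections of $k$ strongly base orderable matroids, it finds a $(1-\epsilon)\min\{\frac1{\sqrt k},\frac2k\}$-robust solution in polynomial time when $k$ and $\epsilon$ are fixed (Theorem 5.1). For $k=3$ and $k=4$, this matches the existence bound up to the factor $1-\epsilon$, although the underlying optimization problem is APX-hard.

Section 2 fixes the notation and states the results that we quote. Sections 3, 4 and 5 prove the three results above, and can be read independently. Section 6 lists the remaining questions.

## 2 Preliminaries

An *independent system* $(E,\mathcal I)$ consists of a finite set $E$ and a nonempty family $\mathcal I\subseteq2^E$ closed under taking subsets. We assume that all singletons are independent and that the input weights $w(e)$ are positive rationals, since other elements can be discarded. The largest and smallest weights are denoted by $w_{\max}$ and $w_{\min}$. Matroids are given by independence oracles.

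As in [4], $J_{(p)}$ is the set of the $\min\{p,|J|\}$ heaviest elements of $J$, and $I^{(p)}$ is a heaviest independent set of size at most $p$. A set $J\in\mathcal I$ is *$\alpha$-robust* if
$$w(J_{(p)})\ge\alpha\, w(I^{(p)})\qquad\text{for all }p\ge1 .$$

A *$k$-dimensional matching* is a set of disjoint edges in a $k$-partite hypergraph in which every edge has one vertex in each part. These are the common independent sets of $k$ partition matroids. Consider an edge of weight $\sqrt k$ that meets $k$ disjoint edges of weight $1$. This example shows that robustness above $\frac1{\sqrt k}$ cannot be guaranteed.

An independent system is *$k$-extendible* [10] if the following holds. Whenever $I\subseteq J\in\mathcal I$, $e\notin J$ and $I\cup\{e\}\in\mathcal I$, there is $Z\subseteq J\setminus I$ with $|Z|\le k$ and $(J\setminus Z)\cup\{e\}\in\mathcal I$. Intersections of $k$ matroids are $k$-extendible, and so are the matchings of a hypergraph with edges of size at most $k$.

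An *extension* of $M\in\mathcal I$ is a set $N\subseteq E\setminus M$ with $M\cup N\in\mathcal I$. It is a *$\lambda$-extension* if each of its elements has weight at least $\lambda$.

**Lemma 2.1.** *Let $N$ and $O$ be extensions of $M$ in a $k$-extendible system. Then there is $B\subseteq O$ with $|B|\le k|N|$ such that $O\setminus B$ is an extension of $M\cup N$.*

*Proof.* By adding the elements of $N$ one at a time, it suffices to treat $N=\{e\}$. If $e\in O$, take $B=\{e\}$. Otherwise, apply the definition with $I=M$ and $J=M\cup O$. □

The next theorem is used only for Corollary 3.2.

**Theorem 2.2** (Hajiaghayi and Mittal [5, Theorems 1.1, 1.2, 1.5 and 1.7]).

1. *For each fixed $k$, a randomized polynomial-time algorithm always returns a common independent set of $k$ given matroids, and with probability at least $1-2^{-k}$ its weight is within a factor $\frac k4+O(\frac k{\log k})$ of the maximum. For matchings in hypergraphs with edges of size at most $k$, the factor $\frac k4+O(\frac{k\log\log k}{\log k})$ is achieved deterministically.*
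2. *Let $\epsilon>0$ and let $k$ be sufficiently large. Approximating unweighted $k$-dimensional matching within a factor $\frac k{4+\epsilon}$ is NP-hard under randomized reductions. For $k$ matroids, no randomized algorithm with polynomially many independence queries achieves this factor with constant probability.*

## 3 Robust Intersection of Many Matroids

This section is devoted to the following reduction.

**Theorem 3.1.** *Let $(E,\mathcal I)$ be $k$-extendible and let $1\le\gamma\le k$. Suppose that a subroutine, given $M\in\mathcal I$ and $\lambda>0$, returns a $\lambda$-extension of $M$ whose weight is at least $\frac1\gamma$ times the maximum. For a fixed integer $r\ge2$, put*
$$\rho=(r+2)^{1/(r-1)},\qquad L=\Big\lceil\frac{rk}{\gamma}\Big\rceil,\qquad \Gamma=\gamma\Big(\rho+\frac2r\Big)+L^{2r-1}.$$
*Then a $\frac1\Gamma$-robust independent set can be computed with $O(r+\log(w_{\max}/w_{\min}))$ calls to the subroutine and polynomial additional time.*

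We have $\rho+\frac2r\to1$ as $r\to\infty$. If $\gamma=k^{1-o(1)}$, then $L^{2r-1}=k^{o(1)}=o(\gamma)$ for every fixed $r$. Hence, for every $\epsilon>0$, a suitable $r$ gives $\Gamma\le(1+\epsilon)\gamma$ for all large $k$.

**Corollary 3.2.** *Let $\epsilon>0$, and let $k$ be fixed and sufficiently large.*

1. *A randomized polynomial-time algorithm finds a $\frac{4-\epsilon}k$-robust common independent set of $k$ matroids with probability at least $\frac23$. For matchings in hypergraphs with edges of size at most $k$, a deterministic algorithm achieves the same robustness.*
2. *Finding a $\frac{4+\epsilon}k$-robust solution is NP-hard under randomized reductions for $k$-dimensional matchings, and it requires superpolynomially many independence queries for $k$ matroids.*

*Proof.* The $\lambda$-extensions of $M$ are the common independent sets of the matroids obtained by contracting $M$ and deleting the elements lighter than $\lambda$. In a hypergraph, they are the matchings of a subhypergraph. Thus Theorem 2.2(1) supplies the subroutine, with $\gamma=(\frac14+o(1))k$. In the randomized case, we repeat each call polynomially many times and keep the best answer, so that all calls succeed with probability at least $\frac23$.

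For the second statement, take $p=|E|$. An $\alpha$-robust solution is then a $\frac1\alpha$-approximation, and Theorem 2.2(2) applies. □

### 3.1 The algorithm

Let $\lambda_i=w_{\max}L^{-i}$. Denote by $\mathrm{opt}(M,i)$ the maximum weight of a $\lambda_i$-extension of $M$, and by $\mathrm{APX}(M,i)$ the $\lambda_i$-extension returned by the subroutine.

We fix elements in stages, lowering the weight threshold as we go. Processing weight classes in this order is a known technique (see [12]), as is separating the classes by gaps (see [5]). The danger is that a fixed set blocks valuable elements just below its own threshold. A random choice of thresholds makes this loss small for each $p$ in expectation, but we need it to be small for all $p$ at once.

We therefore look one stage ahead. Either the next stage is so heavy that it pays for the loss, or we learn an upper bound on the optimum. In the latter case, the bound reveals a threshold just below which little can be gained.

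**Look-ahead algorithm**

**Step 0.** Let $H$ be the least nonnegative integer with $\lambda_{Hr}\le w_{\min}$. Set $M:=\emptyset$ and $N_0:=\mathrm{APX}(\emptyset,0)$. For $j=0,1,\dots,H$, execute *stage $j$*, which consists of Steps 1–3 with $b=jr$. Then output $J:=M$.

**Step 1.** For $i=1,\dots,r$, let $N_i$ be the heavier of $\mathrm{APX}(M,b+i)$ and $N_{i-1}$. Write $v_i=w(N_i)$ for $0\le i\le r$. Compute $N':=\mathrm{APX}(M\cup N_0,\,b+r)$.

**Step 2.** If $w(N')\ge rv_1$, then set $C_j:=N_0$, $M:=M\cup C_j$ and $N_0:=N'$.

**Step 3.** Otherwise, we have $v_1>0$. Put $u_i=\min\{v_i,(r+2)v_1\}$ for $1\le i\le r$, and choose $i\in\{1,\dots,r-1\}$ minimizing $u_{i+1}/u_i$. Set $C_j:=N_i$, $M:=M\cup C_j$ and $N_0:=\mathrm{APX}(M,b+r)$.

Each stage makes at most $r+2$ calls, which gives the stated number of calls.

### 3.2 Correctness

Let $M_j=C_0\cup\dots\cup C_{j-1}$ and $c_j=w(C_j)$. In stage $j$, the set $N_i$ is a $\lambda_{b+i}$-extension of $M_j$, and
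$$\mathrm{opt}(M_j,b+i)\le\gamma v_i\qquad(0\le i\le r).\tag{1}$$
Moreover, $c_j\ge v_0$, and each element of $C_j$ has weight at least $\lambda_{jr+r-1}$.

**Lemma 3.3.** *Let $N$ be a $\lambda_i$-extension of $M$, and let $O$ be any extension of $M$. Then there is $B\subseteq O$ such that $O\setminus B$ is an extension of $M\cup N$ and*
$$w(B)\le\mathrm{opt}(M,i+1)+\frac\gamma r\,w(N).$$

*Proof.* Take $B$ from Lemma 2.1. Its elements of weight at least $\lambda_{i+1}$ form a $\lambda_{i+1}$-extension of $M$. The others weigh at most $k|N|\lambda_{i+1}\le\frac kLw(N)\le\frac\gamma rw(N)$ in total. □

**Lemma 3.4.** *Let $j<H$, and let $O$ be an extension of $M_j$. Then there is $B\subseteq O$ such that $O\setminus B$ is an extension of $M_{j+1}$ and*
$$w(B)\le\gamma\Big(\rho+\frac1r\Big)c_j+\frac\gamma r\,c_{j+1}.$$

*Proof.* Suppose first that stage $j$ uses Step 2. Then $N'$ is the set $N_0$ of the next stage, so $c_{j+1}\ge w(N')\ge rv_1$. By Lemma 3.3 and (1), we can choose $B$ with
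$$w(B)\le\gamma v_1+\frac\gamma r\,c_j\le\frac\gamma r(c_{j+1}+c_j).$$

Suppose next that stage $j$ uses Step 3. Apply Lemma 3.3 to $N_0$ and a heaviest $\lambda_{b+r}$-extension of $M_j$. Since $w(N')<rv_1$, we obtain
$$\mathrm{opt}(M_j,b+r)\le\gamma v_1+\frac\gamma r\,v_0+\gamma\, w(N')\le\gamma(r+2)v_1 .$$
Together with (1), this gives $\mathrm{opt}(M_j,b+i)\le\gamma u_i$ for all $1\le i\le r$.

As $u_r/u_1\le r+2$, the chosen index $i$ satisfies $u_{i+1}\le\rho u_i\le\rho c_j$. Lemma 3.3, applied to $N_i$ and $O$, now gives $w(B)\le\gamma\rho c_j+\frac\gamma rc_j$. □

*Proof of Theorem 3.1.* Fix $p$. If $|C_0|>p$, then
$$w(I^{(p)})\le p\lambda_0=L^{r-1}p\lambda_{r-1}\le L^{r-1}w(J_{(p)}),$$
and we are done. Otherwise, let $h\le H$ be the largest index with $|C_0\cup\dots\cup C_h|\le p$. Then $c_0+\dots+c_h\le w(J_{(p)})$.

Starting from $O_0=I^{(p)}$, apply Lemma 3.4 for $j=0,\dots,h-1$ to obtain sets $B_j\subseteq O_j$ and $O_{j+1}=O_j\setminus B_j$. The set $O_h$ is an extension of $M_h$. Let $R$ consist of its elements lighter than $\lambda_{hr}$. By (1), we have $w(O_h\setminus R)\le\gamma c_h$. Therefore,
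$$w(I^{(p)})\le\sum_{j<h}w(B_j)+\gamma c_h+w(R)\le\gamma\Big(\rho+\frac2r\Big)w(J_{(p)})+w(R).$$

If $h=H$, then $R$ is empty. If $h<H$, then $C_0\cup\dots\cup C_{h+1}$ has more than $p$ elements, each of weight at least $\lambda_{hr+2r-1}$. Hence $w(R)\le p\lambda_{hr}\le L^{2r-1}w(J_{(p)})$. In both cases, $w(I^{(p)})\le\Gamma\,w(J_{(p)})$. □

## 4 Strong NP-hardness of α-Robust Matching

We now consider the following problem, in which $\alpha$ and $k\ge2$ are constants.

> **α-ROBUST-$k$-MATCHING**
>
> **Instance:** A $k$-partite $k$-uniform hypergraph with positive integer edge weights.
>
> **Question:** Does it have an $\alpha$-robust matching?

For $k=2$, this is the problem α-ROBUST-MATCHING of [4], restricted to bipartite graphs.

**Theorem 4.1.** *For every $k\ge2$ and every rational $\alpha$ with $\frac1{\sqrt k}<\alpha<1$, α-ROBUST-$k$-MATCHING is NP-hard in the strong sense. For $k=2$, it is NP-complete in the strong sense, even for bipartite graphs of maximum degree two.*

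Membership in NP for $k=2$ holds because each $I^{(p)}$ can be computed in polynomial time. We prove hardness by a reduction from 3-SAT.

*Remark.* For $\alpha\le\frac{2+\sqrt2}4$, the reduction in Section 4.2 of the technical report version of [4] does not work as written. There, the constraint for $p=1$ forces the edge $(u_2,u_3)$. The two heaviest edges of the matching then weigh at most $\frac1{\sqrt2}$ times $w(u_1,u_2)+w(u_3,u_4)$, so every instance is negative. Our proof is independent of that reduction, and it confirms the NP-completeness stated there for all rational $\alpha$ in this range.

### 4.1 Encoding a formula by prefix sums

Take a formula with $m$ clauses of three literals each, and put $n=6m$. We construct a graph $F$ with integer labels on its edges.

For a variable with $d\ge1$ occurrences, $F$ has a cycle of length $4d$. Its two perfect matchings represent the two truth values. In each of them, reserve two edges for each occurrence. For an occurrence in clause $j$, these two edges receive the labels $3j$ and $3j-2$ if the truth value satisfies the literal. Otherwise, both receive the label $3j-1$.

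Perfect matchings of $F$ have $n$ edges and correspond to truth assignments. Let $t_1\ge\dots\ge t_n$ be the sequence that contains, for each clause $j$, the six numbers
$$3j,\quad3j-1,\quad3j-1,\quad3j-1,\quad3j-1,\quad3j-2 .$$

**Lemma 4.2.** *The formula is satisfiable if and only if $F$ has a perfect matching whose $i$ largest labels sum to at least $t_1+\dots+t_i$ for every $i\le n$.*

*Proof.* The sorted labels of a perfect matching form one block of six per clause. The block of clause $j$ has sum $6(3j-1)$, as does the corresponding block of $t$. Hence the blocks can be compared separately.

If clause $j$ has no true literal, its block starts with $3j-1$ and the comparison fails. If it has a true literal, the first $i$ labels of its block sum to at least $i(3j-1)+1$ for $1\le i\le5$, which is what is required. □

### 4.2 Reduction to α-ROBUST-$k$-MATCHING

We must turn the $n$ inequalities of Lemma 4.2 into robustness constraints for the given $\alpha$. Choose a rational constant $\eta>0$ such that the number $a=\frac{1+(k-1)\eta}{\alpha k}$ satisfies
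$$\eta\le a<\alpha,\qquad\alpha(k-1)a\le1,\qquad\alpha\big(1+(k-1)\eta\big)\le1.\tag{2}$$
Every sufficiently small $\eta$ works, since $\frac1k<\alpha^2<1$.

Let $x_j=\eta\alpha^j$, and define
$$n_{-1}=0,\qquad n_0=k-1,\qquad n_{j+1}=n_j+n_{j-1}.$$
Let $\ell$ be the least index with $n_\ell\ge n$, so that $\ell=O(\log n)$. Put
$$T=\frac{x_{\ell+1}+x_{\ell+2}}2,\qquad\delta=\frac{x_{\ell+1}-x_{\ell+2}}2,\qquad\tau_i=T+\frac{\delta\,t_i}{n^2}.$$
An edge of $F$ with label $t$ gets the weight $T+\delta t/n^2$. These weights and all the $\tau_i$ lie in $(T,T+\frac\delta{2n}]$, and hence strictly between $x_{\ell+2}$ and $x_{\ell+1}$. In particular, $x_{\ell+1}<\tau_i/\alpha<x_\ell$.

For $0<y<x$, let $P(x,y)$ be a path of three edges with weights $\frac{x+y}2,\ x,\ \frac{x+y}2$ in this order. Its heaviest matchings with one and two edges weigh $x$ and $x+y$, respectively.

Let $G'$ be the disjoint union of the following graphs.

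- *Level $j$, for $0\le j<\ell$:* $n_j$ copies of $P(x_j,x_{j+1})$.
- *Level $\ell$:* the paths $P(x_\ell,\tau_i/\alpha)$ for $1\le i\le n$, and $n_\ell-n$ copies of $P(x_\ell,x_{\ell+1})$.
- *Level $\ell+1$:* $n_{\ell+1}$ isolated edges of weight $x_{\ell+1}$.
- The graph $F$.
- *Padding:* $\big\lceil W_0/((1-\alpha)x_{\ell+2})\big\rceil$ isolated edges of weight $x_{\ell+2}$, where $W_0$ is the total weight of the edges listed above.

The graph $G'$ is bipartite. We regard it as a $k$-partite hypergraph by giving each edge $k-2$ private vertices.

The instance $G$ consists of $G'$ and one more component. This component has an edge $e_0$ of weight $1$ and $k$ disjoint edges $e_1,\dots,e_k$ of weight $a$, where $e_i$ meets $e_0$ in the $i$-th part only. For $k=2$ it is a path, so $G$ has maximum degree two.

Since $\ell=O(\log n)$ and $k,\alpha,\eta$ are constants, $G$ has $n^{O(1)}$ edges. Its weights are at most $1$ and have a common denominator of value $n^{O(1)}$. After scaling, they are polynomially bounded integers.

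### 4.3 Correctness

Let $\mathrm{opt}'_q$ be the maximum weight of a matching in $G'$ with at most $q$ edges.

**Lemma 4.3.** *A matching of $G$ is $\alpha$-robust if and only if it has the form $\{e_0\}\cup M$, where $M$ is a matching of $G'$ with*
$$w(M_{(q+k-1)})\ge(k-1)\eta+\alpha\,\mathrm{opt}'_q\qquad\text{for all }q\ge0.\tag{3}$$

*Proof.* Every edge of $G'$ weighs at most $\eta$. Since $\eta\le a<\alpha$, the constraint for $p=1$ forces $e_0$.

For $p<k$, (2) gives $w(I^{(p)})\le\max\{1+(p-1)\eta,\ pa\}\le\frac1\alpha$. Thus $e_0$ alone satisfies these constraints.

For $p=k+q$, we claim that $w(I^{(p)})=ka+\mathrm{opt}'_q$. A matching of size at most $p$ that contains $e_0$ weighs at most $1+(k-1)\eta+\mathrm{opt}'_q$. One that avoids $e_0$ and contains exactly $i$ of $e_1,\dots,e_k$ weighs at most $ia+(k-i)\eta+\mathrm{opt}'_q$. Both bounds are at most $ka+\mathrm{opt}'_q$, and this value is attained.

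Since $\alpha ka=1+(k-1)\eta$, the constraint for $p=k+q$ is exactly (3). □

Form a list containing the numbers $x$ and $y$ for each path $P(x,y)$, and the weight of each remaining edge of $G'$. In nonincreasing order, the list consists of

- $x_j$, repeated $n_j+n_{j-1}=n_{j+1}$ times, for $j=0,\dots,\ell$;
- then $\tau_1/\alpha,\dots,\tau_n/\alpha$;
- then numbers that are at most $x_{\ell+1}$.

Let $D_q$ be the sum of its first $q$ entries, or of all entries if there are fewer. Let $Q=n_1+\dots+n_{\ell+1}$. Then $\mathrm{opt}'_q\le D_q$ for all $q$. Equality holds for $q\le Q+n$, because these entries come from the paths, and $x$ precedes $y$ for each path.

Let $K$ consist of the middle edges of the paths and the edges of level $\ell+1$. It has $n_j$ edges of weight $x_j$ for $0\le j\le\ell+1$, so $|K|=Q+k-1$. Since $x_{j+1}=\alpha x_j$, we have
$$w(K_{(q+k-1)})=(k-1)\eta+\alpha\,\mathrm{opt}'_q\qquad(0\le q\le Q).\tag{4}$$
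In other words, $K$ satisfies all of these constraints with equality.

**Lemma 4.4.** *If a matching $M$ of $G'$ satisfies (3), then the formula is satisfiable.*

*Proof.* We first show that $K\subseteq M$, by induction on the level $j=0,\dots,\ell+1$. Suppose that $M$ contains all edges of $K$ of level less than $j$. Then it contains no outer edge of a path of those levels. Thus every other edge of $M$ weighs at most $x_j$, with equality only for the edges of $K$ of level $j$.

By (3) and (4), we have $w(M_{(i)})\ge w(K_{(i)})$ for $i=n_0+\dots+n_j$. Hence $M$ contains all $n_j$ edges of $K$ of level $j$. This completes the induction.

The set $M\setminus K$ consists of edges of $F$ and padding edges, all lighter than the edges of $K$. So (3) with $q=Q+i$ reads
$$w\big((M\setminus K)_{(i)}\big)\ge\tau_1+\dots+\tau_i\qquad(1\le i\le n).\tag{5}$$
If $M$ had fewer than $n$ edges in $F$, the left-hand side for $i=n$ would be at most
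$$(n-1)\Big(T+\frac\delta{2n}\Big)+(T-\delta)<nT,$$
contradicting (5). Hence $M$ contains a perfect matching of $F$, and its edges are the $n$ heaviest in $M\setminus K$. Now (5) is the condition of Lemma 4.2. □

**Lemma 4.5.** *If the formula is satisfiable, then some matching $M$ of $G'$ satisfies (3).*

*Proof.* Let $M$ consist of $K$, the perfect matching given by Lemma 4.2, and all padding edges. Then (4) and (5) hold, which gives (3) for $q\le Q+n$.

Next, let $q>Q+n$ and $q+k-1\le|M|$. Passing from $q-1$ to $q$ increases the left-hand side of (3) by at least $x_{\ell+2}$. It increases $\alpha D_q$ by at most $\alpha x_{\ell+1}=x_{\ell+2}$. Since $\mathrm{opt}'_q\le D_q$, inequality (3) holds in this range too.

For larger $q$, let $W_1$ be the total weight of the padding. Since $(1-\alpha)W_1\ge W_0$, we have
$$w(M)\ge(k-1)\eta+W_1\ge(k-1)\eta+\alpha(W_0+W_1)\ge(k-1)\eta+\alpha\,\mathrm{opt}'_q .\qquad□$$

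Theorem 4.1 follows from Lemmata 4.3, 4.4 and 4.5.

## 5 Local Squared Weight Algorithm

An independent system is a *strong $k$-exchange system* (see [3, 9]) if, for all $M,O\in\mathcal I$, there is a bipartite graph between $O\setminus M$ and $M\setminus O$, of maximum degree at most $k$, such that
$$(M\setminus N(X))\cup X\in\mathcal I\qquad\text{for all }X\subseteq O\setminus M.$$
In this section, $N(X)$ denotes the set of neighbors of $X$ in this graph.

For matchings in a hypergraph with edges of size at most $k$, we obtain such a graph by joining intersecting edges. For an intersection of $k$ strongly base orderable matroids, we use the $k$ exchange bijections.

**Theorem 5.1.** *Fix $k\ge2$ and $\epsilon>0$, and let $\kappa=\max\{\sqrt k,\frac k2\}$. In a strong $k$-exchange system given by an independence oracle, a $\frac{1-\epsilon}\kappa$-robust independent set can be computed deterministically in polynomial time.*

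Since $\kappa=\sqrt k$ for $k\le4$, Theorems 4.1 and 5.1 give the following border.

**Corollary 5.2.** *Let $k\in\{3,4\}$, and fix a rational $\alpha$. If $\alpha<\frac1{\sqrt k}$, an $\alpha$-robust $k$-dimensional matching can be found in polynomial time. If $\frac1{\sqrt k}<\alpha<1$, deciding whether one exists is strongly NP-hard.*

Write $\phi(e)=w(e)^2$. For a positive integer $D$, call $M\in\mathcal I$ *$D$-optimal* if $\phi(M)$ cannot be increased within $\mathcal I$ by adding at most $k^{2D}$ elements and removing at most $k^{2D+1}$ elements.

Local search on squared weights is due to Berman [2]. Larger exchanges were analyzed by Hurkens and Schrijver [7] for unit weights, and by Neuwohner [11] and Thiery and Ward [13] for general weights. Those results concern the total weight. For the total weight, ratios better than $\kappa$ are known when $k=3$ and when $k$ is large (see [5]). The point of Theorem 5.1 is that one solution serves every $p$.

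### 5.1 Splitting the squared weights

The proof for two matroids in [4] splits the squared weights by LP duality. We obtain a substitute from local optimality, using computation trees of the kind that appear in belief propagation [1].

Fix a $D$-optimal set $M$, a set $O\in\mathcal I$ and their bipartite graph. The letters $o$ and $m$ denote elements of $O\setminus M$ and $M\setminus O$, respectively. Zero weights are allowed in the next two lemmata.

**Lemma 5.3.** *There are numbers $s(m)\ge0$, and $y(o,m)\ge0$ for adjacent $o$ and $m$, such that*
$$s(m)+\sum_{o\in N(m)}y(o,m)=\Big(1+\frac1D\Big)\phi(m)\qquad\text{for all }m,\tag{6}$$
$$\phi(o)\le\sum_{m'\in N(o)}y(o,m')+\sum_{m'\in N(o)\setminus\{m\}}s(m')\qquad\text{for all }o\text{ and all }m\in N(o).\tag{7}$$

*Proof.* Starting from $y_0=0$, define
$$s_t(m)=\phi(m)-\sum_{o\in N(m)}y_t(o,m),$$
$$y_{t+1}(o,m)=\max\Big\{0,\ \phi(o)-\sum_{m'\in N(o)\setminus\{m\}}\big(y_t(o,m')+s_t(m')\big)\Big\}.$$

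We claim that $s_t(m)\ge0$ for $t\le D$. We use rooted trees whose nodes are labeled by elements, possibly with repetitions. The *gain* of such a tree is the sum of $\phi$ over the nodes labeled in $O\setminus M$, minus the sum over the nodes labeled in $M\setminus O$.

Define a tree $T_{t+1}(o,m)$ recursively as follows. Its root has label $o$, and has one child labeled $m'$ for each $m'\in N(o)\setminus\{m\}$. Below that child, we attach $T_t(o',m')$ for each $o'\in N(m')\setminus\{o\}$ with $y_t(o',m')>0$. Note that
$$y_t(o,m')+s_t(m')=\phi(m')-\sum_{o'\in N(m')\setminus\{o\}}y_t(o',m').$$
By induction, $T_t(o,m)$ therefore has gain $y_t(o,m)$ whenever this number is positive.

Now take a root labeled $m$, and attach every $T_t(o,m)$ with $y_t(o,m)>0$. The resulting tree has gain $-s_t(m)$. It has at most $k+k^3+\dots+k^{2t-1}\le k^{2D}$ nodes labeled in $O\setminus M$.

Let $\nu(e)$ be the number of its nodes labeled $e$, and let $o'$ and $m'$ be adjacent elements. Every node labeled $o'$ has a tree neighbor labeled $m'$, and every node labeled $m'$ has at most one tree neighbor labeled $o'$. Hence $\nu(o')\le\nu(m')$.

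It follows that the sets
$$X_i=\{o':\nu(o')\ge i\},\qquad R_i=\{m':\nu(m')\ge i\}\qquad(i\ge1)$$
satisfy $N(X_i)\subseteq R_i$. By $D$-optimality, $\phi(X_i)\le\phi(N(X_i))\le\phi(R_i)$. The gain of the tree equals $\sum_{i\ge1}(\phi(X_i)-\phi(R_i))$, so it is nonpositive. This proves the claim.

Set $y=\frac1D\sum_{t=0}^Dy_t$ and $s=\frac1D\sum_{t=0}^Ds_t$. Then (6) follows from the definition of $s_t$. The definition of $y_{t+1}$ gives
$$\phi(o)\le y_{t+1}(o,m)+\sum_{m'\in N(o)\setminus\{m\}}\big(y_t(o,m')+s_t(m')\big).$$
Averaging over $t=0,\dots,D-1$ and using nonnegativity yields (7). □

### 5.2 Robustness of local optima

**Lemma 5.4.** *Every $D$-optimal set $M$ is $\frac1{\kappa\sqrt{1+1/D}}$-robust.*

*Proof.* Let $O=I^{(p)}$, and put $\mu(f)=\sqrt{1+1/D}\;w(f)$ for $f\in M$. We construct a nonnegative matrix $A$, indexed by $O\times M$, whose row sums and column sums are at most $\kappa$, and which satisfies
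$$w(e)\le\sum_{f\in M}A(e,f)\,\mu(f)\qquad\text{for all }e\in O.\tag{8}$$
This suffices. Indeed, the column sums are at most $\kappa$ each and at most $\kappa p$ in total, so summing (8) gives $w(O)\le\kappa\,\mu(M_{(p)})$.

For $e\in O\cap M$, set $A(e,e)=1$. All other nonzero entries will belong to adjacent pairs $(o,m)$.

Take $y$ and $s$ from Lemma 5.3, and define
$$\sigma(o)=\frac12\sum_{m\in N(o)}\sqrt{s(m)},\qquad W(o)=\Big(\sigma(o)^2+\sum_{m\in N(o)}y(o,m)\Big)^{1/2}.$$
We first check that $w(o)\le W(o)$. If $N(o)=\emptyset$, then $w(o)=0$ by $D$-optimality. Otherwise, let $m^*$ maximize $s$ over $N(o)$. By the inequality of arithmetic and geometric means,
$$\sum_{m\in N(o)\setminus\{m^*\}}s(m)\le\sqrt{s(m^*)}\sum_{m\in N(o)\setminus\{m^*\}}\sqrt{s(m)}\le\sigma(o)^2 .$$
Thus (7) gives $w(o)\le W(o)$.

With the convention $0/0=0$, put
$$u_{om}=\frac{\sqrt{y(o,m)}}{W(o)},\qquad v_o=\frac{\sigma(o)}{W(o)},\qquad u'_{om}=\frac{\sqrt{y(o,m)}}{\mu(m)},\qquad v'_m=\frac{\sqrt{s(m)}}{\mu(m)}.$$
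By the definition of $W$ and by (6),
$$v_o^2+\sum_{m\in N(o)}u_{om}^2\le1,\qquad (v'_m)^2+\sum_{o\in N(m)}(u'_{om})^2\le1.\tag{9}$$
For adjacent $o$ and $m$, define
$$A(o,m)=u_{om}u'_{om}+\tfrac12\,v_ov'_m .$$
Then $\sum_mA(o,m)\mu(m)=W(o)$, which proves (8).

By the Cauchy–Schwarz inequality and the second inequality of (9), we have $A(o,m)\le\sqrt{u_{om}^2+v_o^2/4}$. Since $|N(o)|\le k$, the first inequality of (9) then gives
$$\sum_{m\in N(o)}A(o,m)\le\Big(k\sum_{m\in N(o)}u_{om}^2+\frac{k^2}4\,v_o^2\Big)^{1/2}\le\kappa .$$
Exchanging the roles of $(u,v)$ and $(u',v')$ bounds the column sums in the same way. □

*Proof of Theorem 5.1.* We may assume that $\epsilon$ is rational and less than $1$. Let $\theta=\frac{\epsilon\,w_{\max}}{2|E|}$, $\tilde w(e)=\lfloor w(e)/\theta\rfloor$ and $D=\lceil1/\epsilon\rceil$.

Starting from the empty set, apply improving exchanges until the current set $M$ is $D$-optimal for $\tilde w$. An improving exchange can be found by enumeration in polynomial time. Each exchange increases the integer $\sum_{e\in M}\tilde w(e)^2$, which is at most $4|E|^3/\epsilon^2$. Hence the total running time is polynomial.

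Replacing $w$ by $\theta\tilde w$ decreases the weight of $I^{(p)}$ by at most $\frac\epsilon2w_{\max}\le\frac\epsilon2w(I^{(p)})$. By Lemma 5.4 applied to $\tilde w$,
$$w(M_{(p)})\ge\frac{1-\epsilon/2}{\kappa\sqrt{1+\epsilon}}\,w(I^{(p)})\ge\frac{1-\epsilon}\kappa\,w(I^{(p)}).\qquad□$$

## 6 Concluding Remarks

For $k$-dimensional matchings with $k\le4$, the robustness that always exists and the robustness that can be computed efficiently have the same threshold $\frac1{\sqrt k}$. For large $k$, the two separate. Between $\frac{4+o(1)}k$ and $\frac1{\sqrt k}$, a robust solution always exists but is hard to find. For rational $\alpha$ strictly between $\frac1{\sqrt k}$ and $1$, even its existence is strongly NP-hard to decide.

Two questions remain open. First, Theorem 5.1 relies on simultaneous exchanges, which general matroids need not admit. We do not know whether a $\frac{1-\epsilon}{\sqrt3}$-robust common independent set of three arbitrary matroids can be found in polynomial time.

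Second, Theorem 3.1 with $r=2$, and with $\gamma$ replaced by $\max\{\gamma,k^{3/4}\}$, gives $\Gamma=O(\gamma+k^{3/4})$ for every $\gamma\le k$. It would be interesting to know whether $k^{3/4}$ can be lowered to $\sqrt k$, which would be best possible.
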